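\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Ib}{\mathbf I}
\newcommand{\hb}{\mathbf h}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Neural Tangent Kernel Contextual Bandits\\ with Local Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound $\tilde O(\tilde d\sqrt T+S\sqrt{\lambda\tilde dT})$ of NeuralUCB, where $T$ is the horizon, $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) at regularization $\lambda$, and $S$ is the NTK norm of the reward. We give a polynomial-time UCB algorithm with regret $\tilde O(\sqrt{\tilde dT}+G\sqrt{\lambda\tilde dT})$, where $G\le S$ is a H\"older constant of the reward. The contexts may be chosen by an adaptive adversary, and a misspecification of size $\epsilon$ costs only $2\epsilon T$. Such a guarantee is impossible for general kernels. It rests on a property of ReLU networks: for every set of contexts, in every dimension and at every depth, $\tilde d$ equals a facility location cost up to logarithmic factors. A second, inefficient algorithm attains $\tilde O(\sqrt{\tilde dT}+S\sqrt{\lambda T})$ against adaptive contexts. We also prove matching lower bounds on every context domain whose complexity exceeds a logarithmic threshold.
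\end{abstract}

\section{Introduction}

In a contextual bandit problem, an agent sees $K$ feature vectors in each of $T$ rounds, selects one, and observes a noisy reward for that choice alone. \citet{zhou} proposed NeuralUCB, which models the reward with a wide ReLU network. Their main result (Theorem 4.5 there) bounds its regret by
\begin{equation}\label{eq:old}
\tilde O\Big(\nu\tilde d\sqrt T+S\sqrt{\lambda\tilde dT}\Big),\qquad S\ge\sqrt{2\hb^\top\Hb^{-1}\hb},\quad \lambda\ge\max\{1,S^{-2}\}.
\end{equation}
Here $\nu$ is the noise level, $\Hb$ is the NTK matrix of the $TK$ contexts, which must be nonsingular, $\tilde d$ is its effective dimension, and $\hb$ lists the mean rewards.

The first term of \eqref{eq:old} can be reduced to $\sqrt{\tilde dT}$ by splitting the data into independent layers \citep{valko,kassraie,salgia}. This requires contexts that are fixed in advance. For contexts that react to the past, SquareCB \citep{foster} also obtains $\sqrt{\tilde dT}$, but loses a factor $\sqrt K$. For general kernels some polynomial loss is unavoidable: \citet{jin} proved a lower bound of $\Omega(K^{1/4}\sqrt{dT})$ for linear rewards in dimension $d\ge K$ with adaptive contexts and $T\ge d^2$. Moreover, all of these upper bounds measure the reward by its norm in a reproducing kernel Hilbert space (RKHS), and the standard treatments of an approximation error $\epsilon$ add $\epsilon\sqrt{\tilde d}\,T$ or $\epsilon\sqrt K\,T$ \citep{lsw,bogunovic,foster}.

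In this paper we show that, for the ReLU tangent kernel, none of these losses is necessary. The reason is that its effective dimension can be small only when the contexts lie close to a few centers. Local averages of rewards then learn as quickly as \eqref{eq:old} promises, and local averages are insensitive to both adaptivity and misspecification.

Our contributions are the following (see also Table~\ref{tab}).
\begin{itemize}
\item We prove that the NTK effective dimension of any list of unit vectors is, up to logarithmic factors, its facility location cost. The constants are free of the input dimension and the depth.
\item We deduce that a polynomial-time algorithm, LocalUCB, has regret $\tilde O(\nu\sqrt{\tilde dT}+G\sqrt{\lambda\tilde dT}+\tilde d)+2\epsilon T$ against adaptive contexts. The constant $G$ is at most $S$, and is bounded for every Lipschitz reward. There is no condition on the smallest eigenvalue of $\Hb$ or on a network width.
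\item We give an exponential-time variant with regret $\tilde O(\sqrt{\tilde dT}+S\sqrt{\lambda T}+\epsilon T)$ for constant $\nu$. It saves a factor $\sqrt{\tilde d}$ in both terms of \eqref{eq:old}, again against adaptive contexts.
\item We prove lower bounds showing that the two algorithms determine the minimax regret on each context domain, up to logarithmic factors.
\end{itemize}

\begin{table}[h]
\centering
\caption{Regret for constant noise level, without logarithmic factors. One may always take $G\le S$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Regret & Contexts\\
\midrule
NeuralUCB \citep{zhou} & $\tilde d\sqrt T+S\sqrt{\lambda\tilde dT}$ & fixed\\
Layered UCB \citep{valko} & $\sqrt{\tilde dT}+S\sqrt{\lambda\tilde dT}$ & fixed\\
SquareCB with kernel regression & $\sqrt{K\tilde dT}+S\sqrt{K\lambda T}$ & adaptive\\
\midrule
LocalUCB (Theorem~\ref{thm:main}) & $\sqrt{\tilde dT}+G\sqrt{\lambda\tilde dT}$ & adaptive\\
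LocalElim (Theorem~\ref{thm:elim}, inefficient) & $\sqrt{\tilde dT}+S\sqrt{\lambda T}$ & adaptive\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Lists of contexts may contain repetitions, which are counted with multiplicity. In formal statements, $\tilde O$ hides absolute constants and powers of $\log(TK/\delta)$, where $\delta$ is the failure probability. In informal comparisons it also hides $\log(1+TK/\lambda)$, and $\tilde d$ stands for $\max\{1,\tilde d\}$.

\section{Problem Setting}

Let $T,K\ge2$ be known. In round $t\in[T]$ the environment presents unit vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, which may depend on all earlier actions and rewards. The agent picks $a_t\in[K]$ and observes
\[
y_t=h(x_t)+\xi_t,\qquad x_t:=x_{t,a_t},
\]
where $h$ is an unknown function with values in $[0,1]$. Conditionally on everything that precedes the observation of $y_t$, the noise satisfies $\EE e^{\beta\xi_t}\le e^{\beta^2\nu^2/2}$ for all real $\beta$. The regret is
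\[
R_T=\sum_{t=1}^T\Big(\max_{a\in[K]}h(x_{t,a})-h(x_t)\Big).
\]

We use the NTK of a fully connected ReLU network of depth $L\ge2$, normalized as in \citet[Definition 4.1]{zhou}. By the arc-cosine formulas \citep{cho}, it has the following closed form. For unit vectors at angle $\theta\in[0,\pi]$, define $\theta_1=\theta$ and $\theta_{l+1}\in[0,\pi]$ by
\[
\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi}.
\]
Then the kernel is $\kappa(\la x,x'\ra)$, where
\begin{equation}\label{eq:ntk}
\kappa(\cos\theta)=\cos\theta_L+\frac12\sum_{l=1}^{L-1}P_l\cos\theta_l,\qquad P_l=\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}\pi\Big).
\end{equation}
In particular $\kappa(1)=(L+1)/2\le L$. Let $\cH$ be its RKHS on the unit sphere and $\psi(x)=\kappa(\la x,\cdot\ra)$ its feature map. The \emph{tangent distance}
\[
\rho(x,x')=\|\psi(x)-\psi(x')\|_{\cH}=\sqrt{2\kappa(1)-2\kappa(\la x,x'\ra)}
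\]
can be evaluated in $O(d+L)$ operations.

\section{The LocalUCB Algorithm}\label{sec:alg}

LocalUCB (Algorithm~\ref{alg:ucb}) estimates the reward of a context by averaging over a nearby ball, and selects the ball that gives the shortest confidence interval.

\paragraph{Initialization} Given $G>0$ and $\delta\in(0,1)$, set
\[
J=\lceil\log_2T\rceil+1,\qquad \cR=\{2^{-j}:0\le j<J\},\qquad \iota=\log(2JT^2/\delta).
\]

\paragraph{Learning} Each played context $x_i$ starts one ball for each $r\in\cR$. At time $t>i$ this ball holds the rounds
\[
B_t(i,r)=\{s:\ i\le s<t,\ G\rho(x_s,x_i)\le r\}.
\]
Rounds before $i$ are excluded because $x_i$ may depend on their noise. The width of a context $x$ is
\begin{equation}\label{eq:width}
w_t(x)=\min_{i<t,\ r\in\cR}\bigg\{\nu\sqrt{\frac{2\iota}{|B_t(i,r)|}}+r+G\rho(x,x_i)\bigg\},
\end{equation}
and $\mu_t(x)$ is the average of $y_s$ over a ball that attains the minimum. We put $w_1=\infty$. If a count and a sum are stored for each ball, round $t$ takes $O(Kt(d+L+J))$ operations.

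\begin{algorithm}[h]
\caption{LocalUCB}\label{alg:ucb}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, depth $L$, noise level $\nu$, regularity parameter $G$, confidence parameter $\delta$
\STATE Play any action in round $1$ and start its balls
\FOR{$t=2,\dots,T$}
\STATE Observe the contexts and compute $U_{t,a}=\mu_t(x_{t,a})+w_t(x_{t,a})$ for $a\in[K]$
\STATE Play $a_t\in\arg\max_aU_{t,a}$ and observe $y_t$
\STATE Start the balls $(t,r)$, $r\in\cR$, and add round $t$ to every ball that contains $x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with Existing Algorithms} Indices of this kind come from zooming and nearest-neighbor methods for metric bandits \citep{kleinberg,slivkins,reeve}. What is new here is their analysis in terms of $\tilde d$. Unlike NeuralUCB, LocalUCB trains no network, and the architecture enters only through $\rho$. A network of any width can be retained if desired: project its prediction onto $[\mu_t-w_t,\mu_t+w_t]$ and add $2w_t$. The resulting index lies in $[\mu_t+w_t,\mu_t+3w_t]$, so the proof below applies with the bound doubled.

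\medskip\noindent\textbf{A Variant of LocalUCB}, called LocalElim, appears in Appendix~\ref{app:elim}. It corrects local averages by functions in $\cH$, and so can share information between distant balls.

\section{Regret Analysis}\label{sec:regret}

We first define the two quantities on which the regret depends.

\begin{definition}
For a list $X$ of unit vectors with NTK matrix $\Hb_X$, and for $\lambda>0$, let $\Gamma_\lambda(X)=\log\det(\Ib+\Hb_X/\lambda)$. Write $X_{\rm all}$ for the $TK$ presented contexts and $X_{\rm play}$ for the $T$ played ones. The effective dimension of \citet{zhou} is $\tilde d=\Gamma_\lambda(X_{\rm all})/\log(1+TK/\lambda)$.
\end{definition}

By eigenvalue interlacing, $\Gamma_\lambda(X_{\rm play})\le\Gamma_\lambda(X_{\rm all})$.

\begin{definition}
A function $g$ is \emph{$(G,\epsilon)$-regular} if $|g(x)-g(x')|\le G\rho(x,x')+\epsilon$ for all $x,x'\in X_{\rm all}$.
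\end{definition}

\begin{remark}\label{rem:reg}
The hypothesis of \eqref{eq:old} makes $h$ $(S,0)$-regular. The converse fails badly: on $N$ distinct contexts, $h$ can be $(\sqrt2,0)$-regular while $\hb^\top\Hb^{-1}\hb\ge N/(4L)$. Also, every reward that is $B$-Lipschitz in Euclidean distance is $(\sqrt{\pi B},0)$-regular, whether or not it belongs to $\cH$. Appendix~\ref{app:reg} verifies these claims.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm~\ref{alg:ucb} satisfies the following for all $\lambda>0$ and all $\epsilon\ge0$ for which $h$ is $(G,\epsilon)$-regular:
\[
R_T\le4\nu\sqrt{2\iota J\bar FT}+16G\sqrt{\lambda\bar FT}+J\bar F+4+2\epsilon T,
\qquad \bar F=C\sqrt{\log(2T)}\,\big(1+\Gamma_\lambda(X_{\rm play})\big).
\]
\end{theorem}

\begin{remark}
Under the hypotheses of \eqref{eq:old}, take $G=S$ and $\epsilon=0$. Since $R_T\le T$ and $\sqrt\lambda S\ge1$, the term $J\bar F$ is absorbed, and the regret is $\tilde O((\nu+\sqrt\lambda S)\sqrt{\tilde dT})$. The noise term improves by $\sqrt{\tilde d}$, up to logarithms. In addition, the theorem has no dependence on $K$, and the algorithm needs neither $\lambda$ nor $\epsilon$.
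\end{remark}

\begin{remark}\label{rem:heavy}
Sub-Gaussian noise is not essential. Suppose that the noise is conditionally centered and that, conditionally, $\EE|y_t|^p\le v^p$ for known $v$ and $p\in(1,2]$. With clipped averages, the first term of Theorem~\ref{thm:main} becomes $12v(\iota J\bar F)^{1-1/p}T^{1/p}$; see Appendix~\ref{app:heavy}.
\end{remark}

For the part of the reward that lies in $\cH$, the effective dimension can also be removed from the norm term.

\begin{theorem}\label{thm:elim}
Run LocalElim with parameters $\lambda,S>0$, and let $\Gamma=1+\Gamma_\lambda(X_{\rm all})$. With probability at least $1-\delta$, for every $f\in\cH$ with $\|f\|_{\cH}\le S$ and all $G,\epsilon\ge0$ such that $h-f$ is $(G,\epsilon)$-regular,
\[
R_T=\tilde O\Big((1+\nu)\sqrt{\Gamma T}+S\sqrt{\lambda T}+G\sqrt{\lambda\Gamma T}+\epsilon T\Big).
\]
\end{theorem}

We next show that these bounds are tight on each domain separately. For a nonempty subset $\cX$ of the unit sphere, let $\Gamma_\lambda(N;\cX)$ be the supremum of $\Gamma_\lambda(X)$ over lists of $N$ points of $\cX$. Define
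\[
D_1=\min\big\{T,\ \Gamma_{S^{-2}}(T;\cX)\big\},\qquad
D_2=\min\Big\{D_1,\ \inf_{\lambda>0}\big[\Gamma_\lambda(TK;\cX)+\lambda S^2\big]\Big\}.
\]
Consider instances with contexts in $\cX$ and standard Gaussian noise. \emph{Class 1} consists of those in which $h$ is $(S,0)$-regular. \emph{Class 2} consists of those in which $h$ agrees on $X_{\rm all}$ with some $f$ with $\|f\|_{\cH}\le S$.

\begin{theorem}\label{thm:lower}
Let $\ell=\log(2TKL(1+S^2))$ and $j\in\{1,2\}$, and suppose $D_j\ge16\ell$. For every algorithm there is an instance of Class $j$, with contexts fixed in advance, on which $\EE R_T\ge c\sqrt{D_jT}/\ell^{3/4}$. Here $c>0$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor}
If $D_j\ge16\ell$, the minimax expected regret over Class $j$ is $\sqrt{D_jT}$ up to absolute constants and powers of $\ell$, both for fixed and for adaptive contexts.
\end{corollary}

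Thus the polynomial gap between fixed and adaptive contexts that \citet{jin} found for linear rewards does not arise for the ReLU tangent kernel on any such domain.

\section{Proof of Main Result}\label{sec:proof}

There are two obstacles to proving Theorem~\ref{thm:main}.
\begin{itemize}
\item Local averaging is governed by metric quantities, whereas $\Gamma_\lambda$ is spectral. For the linear kernel the two can differ exponentially.
\item The usual comparisons between them, through Sobolev embeddings or volumes, have constants that depend on the dimension, and they describe the whole domain instead of the contexts that occur.
\end{itemize}
The first two lemmas remove these obstacles. All four lemmas are proved in Appendix~\ref{app:lemmas}. Let
\[
\bar\rho(x,x')=\min\{\rho(x,x'),\rho(x,-x')\},\qquad r_{\max}=\sqrt{2\kappa(1)-2\kappa(0)},\qquad \Lambda_N=6000\sqrt{\log(2N)}.
\]
Since $x\mapsto-x$ preserves $\rho$, the function $\bar\rho$ is a pseudometric.

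\begin{lemma}\label{lem:local}
We have $\bar\rho\le r_{\max}$. For every $r\in(0,r_{\max}]$ and $N\ge1$ there is a function $b$ such that $b(\la x,x'\ra)$ and $(\kappa-b)(\la x,x'\ra)$ are positive semidefinite kernels on the sphere, and
\[
b(1)\ge\frac{r^2}{\Lambda_N},\qquad |b(\la x,x'\ra)|\le\frac{b(1)}{2N}\quad\text{whenever }\bar\rho(x,x')\ge r.
\]
\end{lemma}

Lemma~\ref{lem:local} says that at each scale $r$ the NTK contains an almost diagonal kernel of size nearly $r^2$. To use it, define the facility location cost of a list $X=(z_1,\dots,z_N)$ by
\[
F_\lambda(X)=\min_{\cC}\Big\{|\cC|+\frac1\lambda\sum_{i=1}^N\rho(z_i,\cC)^2\Big\},
\]
where $\cC$ ranges over nonempty finite subsets of the sphere. The minimum exists by compactness, because only sets with $|\cC|\le N$ matter.

\begin{lemma}\label{lem:fl}
For every list $X$ of $N$ unit vectors and every $\lambda>0$,
\begin{equation}\label{eq:fl}
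F_\lambda(X)\le13\Lambda_N\big(1+\Gamma_\lambda(X)\big).
\end{equation}
Conversely, for every nonempty finite $\cC$,
\begin{equation}\label{eq:converse}
\Gamma_\lambda(X)\le|\cC|\log(1+NL/\lambda)+\frac1\lambda\sum_{i=1}^N\rho(z_i,\cC)^2 .
\end{equation}
\end{lemma}

Lemma~\ref{lem:fl} is deterministic, so it applies to adaptively chosen contexts. It remains to bound the regret by the facility location cost.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for every $\epsilon$ such that $h$ is $(G,\epsilon)$-regular, every $t\ge2$ and every $x\in X_{\rm all}$, we have $|\mu_t(x)-h(x)|\le w_t(x)+\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:sum}
For every nonempty finite subset $\cC$ of the sphere,
\[
\sum_{t=1}^T\min\{1,2w_t(x_t)\}\le4\nu\sqrt{2\iota J|\cC|T}+16G\sum_{t=1}^T\rho(x_t,\cC)+J|\cC|+4 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conf}. For $t\ge2$ and any $a$,
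\[
h(x_{t,a})\le U_{t,a}+\epsilon\le U_{t,a_t}+\epsilon\le h(x_t)+2w_t(x_t)+2\epsilon .
\]
The regret of a round is at most $1$, so $R_T\le\sum_t\min\{1,2w_t(x_t)\}+2\epsilon T$. Fix $\lambda$, and let $\cC$ attain $F=F_\lambda(X_{\rm play})$. Then $|\cC|\le F$, and $\sum_t\rho(x_t,\cC)\le\sqrt{\lambda FT}$ by the Cauchy--Schwarz inequality. Substitute these into Lemma~\ref{lem:sum}. Finally, $F\le\bar F$ by \eqref{eq:fl}.
\end{proof}

\section{Related Work}

\paragraph{Contextual Bandits}
The layering technique originates with \citet{auer}. It was extended to kernels by \citet{valko} and to networks by \citet{kassraie} and \citet{salgia}. \citet{deb} showed that \eqref{eq:old} can be linear in $T$. Whether online kernel confidence intervals need the extra factor $\sqrt{\tilde d}$ was asked by \citet{vakili}. \citet{lattimore} proved that in general they do; see also \citet{hu}. The upper bounds of \citet{jin} for adaptive linear contexts enumerate sequences of corrections to an estimator. LocalElim borrows this device, which goes back to \citet{bendavid}.

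Local methods have been applied to Mat\'ern kernel bandits by \citet{janz} and \citet{lee}, the latter through an embedding of the RKHS in a H\"older space. \citet{maran} used domain splitting to remove the factor multiplying $\epsilon T$ for these kernels. These works are the closest in spirit to ours, and give worst-case rates in a fixed dimension. Likewise, on the full sphere with $d$ and $L$ fixed, the rate $\tilde O(T^{1-1/(2d)})$ already follows from metric bandit theory \citep{slivkins}. Our bounds differ in that they depend on the effective dimension of the realized contexts, uniformly in $d$ and $L$.

\paragraph{Neural Networks}
The NTK is due to \citet{jacot}. \citet{bietti} showed that its two-layer feature map is H\"older with exponent $1/2$, and \citet{geifman} and \citet{chen} related its RKHS to that of the Laplace kernel. Keeping high-order terms of a power series to obtain a diagonally dominant matrix is a known way to bound the smallest NTK eigenvalue \citep{panigrahi,nguyen}. Lemma~\ref{lem:local} is a version of that idea that holds at every scale and depth. \citet{pauwels} related leverage scores to local density in an asymptotic regime. The radii and the greedy selection in our proof of Lemma~\ref{lem:fl} come from the facility location literature \citep{mettu,badoiu}.

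\section{Conclusion}

We showed that the effective dimension of the ReLU tangent kernel is a clustering cost. This gives $\tilde O(\sqrt{\tilde dT})$ regret for adaptive contexts and H\"older rewards, with matching lower bounds. It also shows that a guarantee of the form \eqref{eq:old} does not by itself certify any advantage of networks over local averaging.

Our results concern new algorithms and do not sharpen the analysis of unmodified NeuralUCB. We have not optimized constants or logarithms, and we do not know whether the full guarantee of Theorem~\ref{thm:elim} is attainable in polynomial time.

\appendix

\section{Proof of Additional Results in Section~\ref{sec:regret}}

\subsection{Verification of Remark~\ref{rem:reg}}\label{app:reg}

The minimum-norm interpolant $f$ of $\hb$ has $\|f\|_{\cH}^2=\hb^\top\Hb^{-1}\hb$, and $|f(x)-f(x')|\le\|f\|_{\cH}\,\rho(x,x')$. This proves the first claim.

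By \eqref{eq:equiv} below, $\rho(x,x')^2\ge\theta/\pi\ge\|x-x'\|_2/\pi$. Take an even number $N$ of orthonormal contexts, with $h=1$ on half of them and $h=0$ on the others. Distinct contexts have $\rho^2\ge1/2$, so $h$ is $(\sqrt2,0)$-regular. On the orthogonal complement of the all-ones vector, $\Hb$ acts as multiplication by $\kappa(1)-\kappa(0)\le L$. The component of $\hb$ there has squared norm $N/4$, which proves the second claim.

Finally, a $B$-Lipschitz reward satisfies $|h(x)-h(x')|\le\min\{1,B\|x-x'\|_2\}\le\sqrt{\pi B}\,\rho(x,x')$.

\subsection{Verification of Remark~\ref{rem:heavy}}\label{app:heavy}

We truncate, as in \citet{bubeck}. In a ball with $n$ samples, replace each $y_s$ by its projection $y_s'$ onto $[-\tau,\tau]$, where $\tau=v(n/\iota)^{1/p}$. Conditionally on the past, $|\EE y_s'-h(x_s)|\le v^p\tau^{1-p}$ and $\EE (y_s')^2\le v^p\tau^{2-p}$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
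\[
\EE\exp\big(\pm(y_s'-h(x_s))/\tau\big)\le\exp(2v^p\tau^{-p})=\exp(2\iota/n).
\]
The proof of Lemma~\ref{lem:conf} therefore applies with $\nu\sqrt{2\iota/n}$ replaced by $3\tau\iota/n=3v(\iota/n)^{1-1/p}$, and we make this replacement in \eqref{eq:width}. In the proof of Lemma~\ref{lem:sum}, use $\sum_{n\le m}n^{1/p-1}\le2m^{1/p}$ within each group and H\"older's inequality across groups. The noise terms then total at most $12v(\iota J|\cC|)^{1-1/p}T^{1/p}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $D=D_j$ and $n=\lfloor D/(8\ell)\rfloor$, so that $2\le n\le T$. Let $k=2$ if $j=1$, and $k=\min\{K,n\}$ if $j=2$.

\emph{A separated set.} If $j=2$ and $K<n$, put $(\lambda,N)=(D/(2S^2),TK)$. Otherwise put $(\lambda,N)=(S^{-2},T)$. In both cases $\Gamma_\lambda(N;\cX)\ge D/2$ and $\log(1+NL/\lambda)\le\ell$. Let $r^2=\lambda D/(4N)$.

Then $\cX$ contains $n$ points at pairwise $\bar\rho$-distance at least $r$. If it did not, a maximal such set together with its negatives would give fewer than $2n$ centers covering $\cX$ within $\rho$-distance $r$. By \eqref{eq:converse} this would force $\Gamma_\lambda(N;\cX)<2n\ell+D/4\le D/2$, a contradiction. Since $D\ge8n$, our choices give
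\begin{equation}\label{eq:sep}
S^2r^2\ge n/T\quad(j=1),\qquad S^2r^2\ge n^2/(kT)\quad(j=2).
\end{equation}
As $n\ge2$, we have $r\le r_{\max}$. By Lemma~\ref{lem:local} and Gershgorin's theorem, the NTK matrix of these $n$ points has smallest eigenvalue at least $r^2/(2\Lambda_n)$.

\emph{The instances.} Form $m=\lfloor n/k\rfloor$ disjoint groups of $k$ points. Present the groups one after another, each for $\tau=\lfloor T/m\rfloor$ rounds, duplicating points to fill the $K$ actions. Any remaining rounds repeat the last group. In each group, independently, a uniformly random point has mean reward $\Delta=\sqrt{n/(8\Lambda_nT)}\le1$. All other points have mean reward $0$.

If $j=1$, then $\Delta\le Sr$ by \eqref{eq:sep}, so $h$ is $(S,0)$-regular. If $j=2$, the minimum-norm interpolant has squared norm at most $2\Lambda_nm\Delta^2/r^2\le n^2/(4kTr^2)\le S^2$. Hence every instance belongs to Class $j$. Also $\Delta^2\tau\le k/4$, because $m\ge n/(2k)$.

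\emph{The regret.} Fix a group and condition on the history before it appears. Let $N_i$ count the plays of its $i$-th point during its $\tau$ rounds. Let $\EE_i$ denote expectation when this point is the rewarding one, and $\EE_0$ expectation when none is. The Kullback--Leibler divergence from the latter law to the former is $\Delta^2\EE_0N_i/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1k\sum_{i=1}^k\EE_iN_i\le\frac\tau k+\frac{\tau\Delta}2\sqrt{\frac\tau k}\le\frac{3\tau}4 .
\]
The average regret over the instances is therefore at least $m\tau\Delta/4\ge T\Delta/8$. The theorem follows from $n\ge D/(16\ell)$ and $\Lambda_n\le6000\sqrt\ell$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Take $\delta=1/T$ and use $R_T\le T$. Class 2 is contained in Class 1. On Class 1, Theorem~\ref{thm:main} with $G=S$ and $\lambda=S^{-2}$ gives $\EE R_T=\tilde O(\sqrt{D_1T})$. If $D_2<D_1$, apply Theorem~\ref{thm:elim} to Class 2 with $G=\epsilon=0$ and a value of $\lambda$ that attains the infimum in $D_2$ within a factor of two. These upper bounds allow adaptive contexts, while Theorem~\ref{thm:lower} uses fixed ones.
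\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}

Regard $\theta_l$ and $P_l$ as functions of $\theta$, and set
\[
\varrho(\theta)=2\kappa(1)-2\kappa(\cos\theta),\qquad M(\theta)=\sum_{l=1}^{L-1}\big(1-P_l(\theta)\big).
\]
We first show that the \emph{squared} tangent distance $\varrho$ grows at most linearly with the angle, with constants independent of the depth.

\begin{lemma}\label{lem:rough}
On $[-1,1]$ we have $\kappa(u)=\sum_{k\ge0}c_ku^k$ with all $c_k\ge0$. For $\theta\in[0,\pi]$ and every integer $n\ge1$,
\begin{gather}
\theta/\pi\le M(\theta)\le\varrho(\theta)\le11M(\theta),\label{eq:equiv}\\
M(\theta)\le nM(\theta/n).\label{eq:subadd}
\end{gather}
\end{lemma}

\begin{proof}
Let $\kappa_0(u)=1/2+\arcsin(u)/\pi$ and $\kappa_1(u)=1/\pi+\int_0^u\kappa_0$. Then $1-\theta_l/\pi=\kappa_0(\cos\theta_l)$ and $\cos\theta_{l+1}=\kappa_1(\cos\theta_l)$. Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients with sum $1$. Products and compositions preserve this property, so \eqref{eq:ntk} gives the expansion of $\kappa$. Since $0\le\kappa_1'\le1$ and $\kappa_1(1)=1$, each $\theta_l$ is nondecreasing in $\theta$, and $\theta_{l+1}\le\theta_l$.

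By \eqref{eq:ntk},
\[
\varrho=M+\sum_{l=1}^{L-1}P_l(1-\cos\theta_l)+2(1-\cos\theta_L).
\]
For $l<L$ we have $1-\cos\theta_l\le\theta_l\le\pi(1-P_l)$. Also $1-\cos\theta_L\le\theta_{L-1}\le\pi M$. Thus $M\le\varrho\le(1+3\pi)M$, and $M\ge1-P_1\ge\theta/\pi$. This proves \eqref{eq:equiv}.

The kernel $\cos\theta_l$ is positive semidefinite with unit diagonal. Hence $\theta_l$ is an angle between unit vectors in a Hilbert space, and obeys the triangle inequality. Cutting a circular arc into $n$ equal pieces gives $\theta_l(\theta)\le n\theta_l(\theta/n)$. With $\beta_j=\theta_j(\theta)/\pi$ and $\alpha_j=\theta_j(\theta/n)/\pi$, we thus have $\alpha_j\le\beta_j\le\min\{1,n\alpha_j\}$. Therefore
\[
1-P_l(\theta)=\sum_{j=l}^{L-1}\beta_j\prod_{i=l}^{j-1}(1-\beta_i)\le n\sum_{j=l}^{L-1}\alpha_j\prod_{i=l}^{j-1}(1-\alpha_i)=n\big(1-P_l(\theta/n)\big).
\]
Summing over $l$ proves \eqref{eq:subadd}.
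\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Lemma~\ref{lem:rough}, $\kappa$ is strictly increasing on $[0,1]$ and $\kappa(-u)\le\kappa(u)$ there. Hence $\bar\rho(x,x')^2=2\kappa(1)-2\kappa(|\la x,x'\ra|)\le r_{\max}^2$. Choose $\theta\in(0,\pi/2]$ with $\varrho(\theta)=r^2$, and define
\[
n=\big\lceil\sqrt{2\log(2N)}\big\rceil\ge2,\qquad \alpha=\theta/n\le1,\qquad b(u)=\sum_{k\ge\alpha^{-2}}c_ku^k .
\]
Both $b$ and $\kappa-b$ have nonnegative coefficients, so they define positive semidefinite kernels. If $\bar\rho(x,x')\ge r$, then $|\la x,x'\ra|\le\cos\theta\le e^{-\theta^2/2}$. It follows that $|b(\la x,x'\ra)|\le b(1)e^{-n^2/2}\le b(1)/(2N)$.

It remains to bound $b(1)$ from below. For $k<\alpha^{-2}$,
\[
1-\cos^k\alpha\ge1-e^{-k\alpha^2/2}\ge\frac{k\alpha^2}4,
\qquad 1-\cos^k(\alpha/44)\le\frac{k\alpha^2}{2\cdot44^2}.
\]
Split the series $\varrho(\alpha/44)=2\sum_kc_k(1-\cos^k(\alpha/44))$ at $k=\alpha^{-2}$. Together with Lemma~\ref{lem:rough}, this gives
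\[
\frac{M(\alpha)}{44}\le\varrho(\alpha/44)\le\frac{2}{44^2}\varrho(\alpha)+2b(1)\le\frac{M(\alpha)}{88}+2b(1).
\]
Consequently
\[
b(1)\ge\frac{M(\alpha)}{176}\ge\frac{M(\theta)}{176n}\ge\frac{r^2}{1936n}\ge\frac{r^2}{\Lambda_N},
\]
where the second and third inequalities use \eqref{eq:subadd} and \eqref{eq:equiv}, and the last uses $n\le3\sqrt{\log(2N)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fl}}

\begin{proof}
Let $A_i(r)=\{j:\bar\rho(z_i,z_j)\le r\}$, and let $r_i$ be the smallest $r>0$ with $r^2|A_i(r)|\ge\lambda$. It exists by right continuity, and $r_i^2\le\lambda$. Letting $r$ increase to $r_i$ shows that
\begin{equation}\label{eq:open}
|\{j:\bar\rho(z_i,z_j)<r_i\}|\le\lambda/r_i^2 .
\end{equation}

\emph{Step 1: radii are bounded by leverage scores.} Let $Z=\lambda I+\sum_j\psi(z_j)\otimes\psi(z_j)$ and $\sigma_i=\la\psi(z_i),Z^{-1}\psi(z_i)\ra_{\cH}$. Since $u/(1+u)\le\log(1+u)$,
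\[
\sum_i\sigma_i=\operatorname{tr}\big(\Hb_X(\Hb_X+\lambda\Ib)^{-1}\big)\le\Gamma_\lambda(X).
\]
By the Cauchy--Schwarz inequality, every $f\in\cH$ satisfies
\begin{equation}\label{eq:cs}
f(z_i)^2\le\sigma_i\Big(\lambda\|f\|_{\cH}^2+\sum_jf(z_j)^2\Big).
\end{equation}
Suppose $r_i\le r_{\max}$. Take $b$ from Lemma~\ref{lem:local} with $r=r_i$, and let $f=b(\la z_i,\cdot\ra)/b(1)$. Because $\kappa-b$ is positive semidefinite, the RKHS of $b$ embeds contractively in $\cH$. Thus $\|f\|_{\cH}^2\le1/b(1)\le\Lambda_N/r_i^2$. Moreover $f(z_i)=1$ and $|f|\le1$. By \eqref{eq:open} and the decay of $b$, we get $\sum_jf(z_j)^2\le\lambda/r_i^2+1\le2\lambda/r_i^2$. Now \eqref{eq:cs} yields $r_i^2/\lambda\le(\Lambda_N+2)\sigma_i$.

If instead $r_i>r_{\max}$, then \eqref{eq:open} gives $r_i^2/\lambda\le1/N$. Altogether,
\begin{equation}\label{eq:radii}
E:=\frac1\lambda\sum_ir_i^2\le1+(\Lambda_N+2)\Gamma_\lambda(X).
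\end{equation}

\emph{Step 2: choosing centers.} Go through the indices in nondecreasing order of $r_i$. Select $i$ unless some previously selected $c$ has $\bar\rho(z_i,z_c)\le2r_i$. Then every $z_i$ is within $2r_i$ of a point selected no later than $i$, and the sets $A_c(r_c)$ of selected indices $c$ are disjoint.

If $c$ is selected and $j\in A_c(r_c)$, then $r_j\ge r_c/2$. Otherwise $j$ precedes $c$, and some point selected before $c$ lies within $2r_j+r_c<2r_c$ of $z_c$, which is impossible. Hence $\sum_{j\in A_c(r_c)}r_j^2\ge\lambda/4$, and at most $4E$ indices are selected.

Let $\cC$ consist of the selected points and their negatives. Then $|\cC|\le8E$ and $\rho(z_i,\cC)\le2r_i$. So $F_\lambda(X)\le12E$, and \eqref{eq:radii} implies \eqref{eq:fl}.

\emph{Step 3: the converse.} Decompose each $\psi(z_i)$ into its projection on the span of $\psi(\cC)$ and a remainder. This writes $\Hb_X=\Hb_1+\Hb_2$ with both terms positive semidefinite, $\operatorname{rank}\Hb_1\le|\cC|$, $\|\Hb_1\|_2\le NL$, and $\operatorname{tr}\Hb_2\le\sum_i\rho(z_i,\cC)^2$. By concavity of $\log\det$, we have $\Gamma_\lambda(X)\le\log\det(\Ib+\Hb_1/\lambda)+\operatorname{tr}\Hb_2/\lambda$. This proves \eqref{eq:converse}.
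\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
Fix $i,n\in[T]$ and $r\in\cR$. Let $I_s$ indicate that round $s$ is among the first $n$ rounds added to the ball $(i,r)$. This indicator is determined before $y_s$ is observed, and $\sum_sI_s\le n$. Hence $\EE\exp(\beta\sum_sI_s\xi_s)\le\exp(n\beta^2\nu^2/2)$ for all $\beta$. So $|\sum_sI_s\xi_s|\le\nu\sqrt{2n\iota}$ except with probability $2e^{-\iota}$. A union bound over the $JT^2$ triples gives failure probability at most $\delta$.

For $s\in B_t(i,r)$, regularity and the triangle inequality give $|h(x_s)-h(x)|\le r+G\rho(x,x_i)+\epsilon$. Averaging over the ball that attains \eqref{eq:width} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Let $u_t=G\rho(x_t,\cC)$. A round with $u_t>1/2$ contributes at most $1\le16u_t$. For any other round, let $r_t$ be the smallest element of $\cR$ with $r_t\ge2u_t$, so that $r_t\le4u_t+1/T$. Group these rounds by their nearest center in $\cC$ and their value of $r_t$. There are at most $J|\cC|$ groups.

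Consider a group with radius $r$ and first round $i$. Round $i$ contributes at most $1$. Every round $t$ of the group has $G\rho(x_t,x_i)\le u_t+u_i\le r$. If $n\ge1$ rounds of the group precede $t$, then $|B_t(i,r)|\ge n$, and so
\[
2w_t(x_t)\le2\nu\sqrt{2\iota/n}+4r\le2\nu\sqrt{2\iota/n}+16u_t+4/T .
\]
In a group of size $m$, the terms $n^{-1/2}$ add up to at most $2\sqrt m$. By the Cauchy--Schwarz inequality, their total over all groups is at most $2\sqrt{J|\cC|T}$. Adding the contributions proves the lemma.
\end{proof}

\section{A Variant of LocalUCB}\label{app:elim}

This appendix defines LocalElim and proves Theorem~\ref{thm:elim}. Throughout,
\[
N=TK,\qquad V=1+\nu^2,\qquad \zeta=\log(8T^2K/\delta),\qquad J'=\lceil\log_4N\rceil+1,\qquad F=F_\lambda(X_{\rm all}).
\]
The algorithm groups the contexts into cells and eliminates actions at successively finer accuracies. Its forecasts are cell averages with corrections, and it learns the corrections from occasional random plays.

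\subsection{Cells}

List all presented contexts as $z_1,\dots,z_N$ in order of arrival, and let $\cR'=\{2^{-j}\sqrt\lambda:0\le j<J'\}$. The \emph{radius} $r_i$ of $z_i$ is the smallest $r\in\cR'$ such that
\[
r^2\,|\{j\le i:\rho(z_j,z_i)\le r\}|\ge\lambda .
\]
The value $\sqrt\lambda$ always qualifies. If a cell of radius $r_i$ has its anchor within distance $4r_i$ of $z_i$, then $z_i$ joins the first such cell. Otherwise it becomes the anchor of a new cell of radius $r_i$. A cell of radius $r$ has diameter at most $8r$. We write $r_{t,a}$ for the radius of $x_{t,a}$.

\begin{lemma}\label{lem:cells}
There are at most $J'F$ cells, and $\sum_{t,a}r_{t,a}^2\le17J'(1+\log N)\lambda F$.
\end{lemma}

\begin{proof}
Let $\cC$ attain $F$, and fix $r\in\cR'$. Anchors of radius $r$ are more than $4r$ apart, so at most $|\cC|$ of them are within $2r$ of $\cC$. Each other anchor has at least $\lambda/r^2$ contexts within distance $r$, and these contexts are farther than $r$ from $\cC$. The sets of such contexts are disjoint, and each contributes at least $1$ to $\sum_i\rho(z_i,\cC)^2/\lambda$. So there are at most $F$ anchors of radius $r$.

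For the second claim, let $u_i=\rho(z_i,\cC)$. If $2u_i>\sqrt\lambda$, then $r_i^2\le4u_i^2$. Otherwise let $s_i$ be the smallest element of $\cR'$ that is at least $2u_i$, so that $s_i^2\le16u_i^2+\lambda/N$. Group these indices by nearest center and by $s_i$. Members of a group are within $s_i$ of one another, so its $n$-th member has $r_i\le\max\{s_i,2\sqrt{\lambda/n}\}$. Hence
\[
\sum_ir_i^2\le16\sum_iu_i^2+\lambda+4\lambda J'|\cC|(1+\log N),
\]
and the claim follows because $F\ge1$.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:elim} uses one forecaster for each accuracy $\gamma\in\cR$ and each radius $r\in\cR'$. Put
\[
q_{\gamma,r}=\frac{Vr^2}{\lambda\gamma^2},\qquad \eta=\frac{\gamma}{4V},\qquad Q=\Big\lfloor\frac{64S^2r^2}{\gamma^2}\Big\rfloor .
\]

\begin{algorithm}[h]
\caption{Round $t$ of LocalElim (the round ends as soon as an action is played)}\label{alg:elim}
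\begin{algorithmic}[1]
\STATE Assign the $K$ new contexts to cells and set $A=[K]$
\FOR{$\gamma=1,\frac12,\dots,2^{-(J-1)}$}
\STATE (a) If the cell of some $a\in A$ has been played fewer than $2V\zeta/\gamma^2$ times, play $a$
\STATE (b) If $\sum_{a\in A}q_{\gamma,r_{t,a}}>1$, play any action in $A$
\STATE (c) For each radius $r$ occurring in $A$, call forecaster $(\gamma,r)$ on $\{a\in A:r_{t,a}=r\}$ to obtain $\hat h(a)$
\STATE (d) Draw $a\in A$ with probability $q_{\gamma,r_{t,a}}$, and nothing with the remaining probability. If $a$ is drawn, play it and update forecaster $(\gamma,r_{t,a})$
\STATE (e) Set $A\leftarrow\{a\in A:\hat h(a)\ge\max_{a'\in A}\hat h(a')-10\gamma\}$
\ENDFOR
\STATE Play any action in $A$
\end{algorithmic}
\end{algorithm}

Suppose forecaster $(\gamma,r)$ is called in round $t$ on a set $B$. For $a\in B$, let $I$ be the set of earlier rounds in which a context from the cell of $x_{t,a}$ was played. Define
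\[
\bar y_{t,a}=\frac1{|I|}\sum_{s\in I}y_s,\qquad \varphi_{t,a}=\psi(x_{t,a})-\frac1{|I|}\sum_{s\in I}\psi(x_s),
\]
and note that $\|\varphi_{t,a}\|_{\cH}\le8r$. If $Q=0$, the forecast $\hat h(a)$ is $\bar y_{t,a}$ clipped to $[0,1]$, and updates do nothing.

If $Q\ge1$, the forecaster keeps a set $\mathcal E$ of experts. An expert is a list of at most $Q$ triples $(t,a,\pm)$, so $\log|\mathcal E|\le Q\log(2TK+1)\le Q\zeta$. Expert $e$ holds a function $v_e\in\cH$, initially $0$, and a weight $W_e$, initially $1$. At a call in round $t$, it adds $\pm\gamma\varphi_{t,a}/(64r^2)$ to $v_e$ for each of its triples $(t,a,\pm)$ with $a\in B$. It then predicts $p_e(a)$, which is $\bar y_{t,a}+\la v_e,\varphi_{t,a}\ra_{\cH}$ clipped to $[0,1]$. The forecast is
\[
\hat h\in\arg\min_{u\in\mathbb R^B}\sum_{e\in\mathcal E}W_e\,\Phi(p_e-u),\qquad
\Phi(u)=(\|u\|_\infty-3\gamma)_+=\max_{\|\omega\|_1\le1}\big\{\la\omega,u\ra-3\gamma\|\omega\|_1\big\}.
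\]
Clipping does not increase the objective, so we take $\hat h\in[0,1]^B$. By first-order optimality, there are subgradients $\omega_e\in\partial\Phi(p_e-\hat h)$ with
\begin{equation}\label{eq:bets}
\sum_eW_e\omega_e=0,\qquad\|\omega_e\|_1\le1,\qquad\la\omega_e,p_e-\hat h\ra=\Phi(p_e-\hat h)+3\gamma\|\omega_e\|_1 .
\end{equation}
When the forecaster is updated with action $a$, it multiplies each $W_e$ by
\[
m_e=\exp\Big(\eta\,\omega_e(a)\big(y_t-\hat h(a)\big)-\eta^2V\omega_e(a)^2\Big).
\]
In words, each expert bets against the forecast, and the forecast is chosen so that the bets cancel. This is the principle of defensive forecasting \citep{vovk}. Enumerating $\mathcal E$ takes exponential time.

\subsection{Proof of Theorem~\ref{thm:elim}}

At a call on $B$ in round $t$, write $h_t=(h(x_{t,a}))_{a\in B}$.

\begin{lemma}\label{lem:forecast}
With probability at least $1-6T^2Ke^{-\zeta}$, for all $f,G,\epsilon$ as in Theorem~\ref{thm:elim}, every forecaster $(\gamma,r)$ satisfies
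\[
\sum_{\rm calls}\big(\|\hat h-h_t\|_\infty-5\gamma\big)_+\le\frac{1024\,\zeta\lambda S^2}{\gamma}+2\sum_{\rm calls}(8Gr+\epsilon).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an accurate expert.} Index the cells by order of creation. As in Lemma~\ref{lem:conf}, except with probability $2NTe^{-\zeta}$, the average noise of the first $n$ plays of each cell is at most $\nu\sqrt{2\zeta/n}$ in absolute value, for every $n$. By step (a) this is at most $\gamma$ at every call. Put $\epsilon_r=8Gr+\epsilon$. Regularity of $h-f$ gives
\[
\big|h(x_{t,a})-\bar y_{t,a}-\la f,\varphi_{t,a}\ra_{\cH}\big|\le\gamma+\epsilon_r .
\]
If $Q=0$, then $|\la f,\varphi_{t,a}\ra_{\cH}|\le8Sr<\gamma$, and the lemma follows.

Let $Q\ge1$, and run the following perceptron along the realized calls, starting from $v=0$. While some $a\in B$ has $|\la f-v,\varphi_{t,a}\ra_{\cH}|>\gamma$, add $\gamma\varphi_{t,a}/(64r^2)$ to $v$ with the sign of this inner product. Each addition lowers $\|f-v\|_{\cH}^2$ by at least $\gamma^2/(64r^2)$, so there are at most $Q$ additions. They form an expert $e^*$ with $\|p_{e^*}-h_t\|_\infty\le2\gamma+\epsilon_r$ at every call.

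For any expert $e$, set $g_{t,e}=\la\omega_e,h_t-\hat h\ra-\gamma\|\omega_e\|_1$. By \eqref{eq:bets}, $g_{t,e^*}\ge\Phi(p_{e^*}-\hat h)-\epsilon_r$. Therefore
\begin{equation}\label{eq:gain}
\big(\|\hat h-h_t\|_\infty-5\gamma\big)_+\le\Phi(p_{e^*}-\hat h)+\epsilon_r\le g_{t,e^*}+2\epsilon_r .
\end{equation}

\emph{Step 2: no expert gains much.} Condition on an update with action $a$. Write $\omega=\omega_e(a)$ and $\beta=\omega\,(h(x_{t,a})-\hat h(a))$, so that $|\beta|\le|\omega|\le1$. Sub-Gaussianity and the inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$ give
\[
\EE m_e\le\exp(\eta\beta-\eta^2\omega^2)\le1+\eta\beta .
\]
By the first identity in \eqref{eq:bets}, $|\mathcal E|^{-1}\sum_eW_e$ is thus a nonnegative supermartingale started at $1$.

Next let $u=-\eta\beta+\frac32\eta^2V\omega^2$, which satisfies $|u|\le\frac{11}8\eta|\omega|\le1$. Then
\[
\EE m_e^{-1}\le e^u\le1+u+u^2\le1-\eta\beta+4V\eta^2\omega^2\le1-\eta\beta+\eta\gamma|\omega| .
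\]
At a call, each $a\in B$ causes an update with probability exactly $q=q_{\gamma,r}$. So the expected factor by which $1/W_e$ changes is at most $1-q\eta g_{t,e}\le\exp(-q\eta g_{t,e})$. It follows that
\[
\frac1{|\mathcal E|}\sum_e\frac1{W_e}\exp\Big(q\eta\sum_{\text{calls so far}}g_{t,e}\Big)
\]
is also a nonnegative supermartingale started at $1$.

Except with probability $2e^{-\zeta}$, both supermartingales end at or below $e^\zeta$. In that case, for all experts simultaneously,
\[
q\eta\sum_{\rm calls}g_{t,e}\le2\zeta+2\log|\mathcal E|\le4Q\zeta .
\]
Since $q\eta=r^2/(4\lambda\gamma)$, the sum is at most $1024\zeta\lambda S^2/\gamma$. Combining this with \eqref{eq:gain} gives the stated inequality. None of the events involves $f$, $G$ or $\epsilon$. There are $JJ'\le2T^2K$ forecasters, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
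\emph{Counting rounds.} Let $n_\gamma$ be the number of rounds that end at accuracy $\gamma$. By Lemma~\ref{lem:cells}, step (a) accounts for at most $J'F(1+2V\zeta/\gamma^2)$ of them. Let $I_t$ indicate that round $t$ ends in step (b) or (d) at accuracy $\gamma$. Given the past and the current contexts, $I_t$ has mean at most $\pi_t=\sum_{a\in[K]}q_{\gamma,r_{t,a}}$. Hence $\exp(\sum_t(I_t-2\pi_t))$ has expectation at most $1$, and $\sum_tI_t\le2\sum_t\pi_t+\zeta$ except with probability $e^{-\zeta}$.

With probability at least $1-\delta$, these $J$ events and the event of Lemma~\ref{lem:forecast} all hold. By Lemma~\ref{lem:cells}, we then have
\begin{equation}\label{eq:count}
n_\gamma=\tilde O(VF/\gamma^2).
\end{equation}

\emph{Elimination errors.} If round $t$ reaches step (e) at accuracy $\gamma$, let
\[
\Delta_{t,\gamma}=\Big(\max_{a\in A}|\hat h(a)-h(x_{t,a})|-5\gamma\Big)_+,
\]
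where $A$ is the active set before that step. Otherwise let $\Delta_{t,\gamma}=0$. A forecaster of radius $r$ is called only when $r\le\max_ar_{t,a}$, and $\sum_t\max_ar_{t,a}=\tilde O(\sqrt{\lambda FT})$ by Lemma~\ref{lem:cells} and the Cauchy--Schwarz inequality. Summing Lemma~\ref{lem:forecast} over the radii gives
\begin{equation}\label{eq:errors}
\sum_t\Delta_{t,\gamma}=\tilde O\big(\lambda S^2/\gamma+G\sqrt{\lambda FT}+\epsilon T\big).
\end{equation}

Let $h^*$ be the best mean reward in $A$ before step (e). Every surviving action has mean reward at least $h^*-20\gamma-2\Delta_{t,\gamma}$. Moreover, some survivor has mean reward at least $h^*-2\Delta_{t,\gamma}$. Indeed, if a best action is removed, then the largest forecast exceeds its forecast by more than $10\gamma$, and the action with the largest forecast has the required mean.

By induction, a round that reaches accuracy $\gamma$ has regret at most $40\gamma+2\sum_{\gamma'>\gamma}\Delta_{t,\gamma'}$, whichever active action is eventually played. Thus, for every $\gamma_0\in\cR$,
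\[
R_T\le40\gamma_0T+\sum_{\gamma>\gamma_0}\Big(40\gamma n_\gamma+2\sum_t\Delta_{t,\gamma}\Big)
=\tilde O\Big(\gamma_0T+\frac{VF+\lambda S^2}{\gamma_0}+G\sqrt{\lambda FT}+\epsilon T\Big),
\]
by \eqref{eq:count} and \eqref{eq:errors}. If $VF+\lambda S^2\le T$, choose $\gamma_0$ within a factor of two of $\sqrt{(VF+\lambda S^2)/T}$. Otherwise use $R_T\le T$. In both cases
\[
R_T=\tilde O\Big(\sqrt{(VF+\lambda S^2)T}+G\sqrt{\lambda FT}+\epsilon T\Big).
\]
Lemma~\ref{lem:fl} gives $F=\tilde O(\Gamma)$, which completes the proof.
\end{proof}

\end{document}
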